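# Limits of Capped Implicit Exploration: A Bias–Variance–Memory Tradeoff for Estimators with Visible State

Claude

*Autonomous unpublished manuscript*

## Abstract

Capped implicit exploration (CIX) turns any full-monitoring learner into a bandit algorithm that plays the learner's own policies. Its price is *slack*, the amount by which true regret for an action can exceed regret under the estimates. CIX lowers slack only by raising variance. We ask how far this tradeoff can be improved by an arbitrary estimator with $m$ bits of state, when policies and losses may depend on that state. With $K$ actions and variance $V$, the best long-run expected slack per round is

$$2^{-m/(K-1)}\min\{1,K^2/V\},$$

up to a factor $O(\min\{K,1+m/K\}^2)$. For $V\ge K^2$, CIX is therefore optimal up to constants among all estimators with $O(K)$ bits. Our construction adds one counter per action. With large enough counters, it matches CIX's high-probability slack up to constants using only $\{0,1\}$-valued feedback. If a bound $W\ge2K$ on the entries replaces the variance bound, then $m<K$ bits improve long-run slack by a factor $\sqrt m$, which is optimal up to logarithms. Finally, for learners known only to have regret of order $\sqrt T$ on bounded losses, memoryless estimators cannot guarantee bandit regret below order $T^{3/4}$, while the counters give order $\sqrt T$.

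## 1 Introduction

Morrill et al. (2022) use CIX to move between the large, unbiased updates of neural replicator dynamics (NeuRD; Hennes et al., 2020) and bounded updates like those of softmax policy gradient. Their Theorem 1 supports this with a black-box reduction: bandit regret is at most the learner's regret under the estimates, plus a slack term that does not depend on the learner. Could a better estimator, perhaps one that learns a critic, reduce both slack and variance? We show that the answer is governed by memory, provided the estimator's state is visible to the learner and the environment. A constant number of bits per action gains only a constant factor over CIX, and each further bit per action gains roughly a factor of two. The lower bound uses a learner that plays the posterior mean of a hidden comparator, conditioned on the estimator's current state alone. The upper bound, which we call *counted implicit exploration*, extends CIX to a family whose feedback can be made binary.

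## 2 Background

### 2.1 Bandits and Capped Implicit Exploration

There are $K\ge2$ actions, numbered $0,\dots,k$ with $k=K-1$. We use losses, which are negated and rescaled utilities. On round $t\le T$, a learner chooses a distribution $\pi^t$ and the environment chooses $\ell^t\in[0,1]^K$. An action $A^t\sim\pi^t$ is played. An *estimator* observes $\pi^t$, $A^t$ and $\ell^t_{A^t}$, and gives the learner a vector $z^t\in\mathbb R^K$. The true and estimated regrets for action $x$ are

$$\rho(x)=\sum_{t=1}^T\big(\ell^t_{A^t}-\ell^t_x\big),\qquad \hat\rho(x)=\sum_{t=1}^T\big(\langle\pi^t,z^t\rangle-z^t_x\big).$$

We omit $t$ when discussing one round. The letters $c,C$ denote positive absolute constants.

CIX caps the denominator of the implicit exploration estimate (Kocák et al., 2014; Neu, 2015). For $\eta\in(0,1]$, it outputs

$$\hat\ell_a=\frac{\mathbb 1\{A=a\}\,\ell_a}{\beta_a},\qquad \beta_a=\min\{1,\pi_a+\eta\}.$$

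With constant $\eta$, the guarantee of Morrill et al. is that, with probability at least $1-\delta$,

$$\rho(x)\le\hat\rho(x)+K\eta T+\frac{1+\eta}{2\eta}L,\qquad L=\log\frac{K+1}{\delta}.\tag{1}$$

Other black-box reductions alter the sampling distribution. For learners with $\sqrt T$ regret, uniform exploration gives $T^{3/4}$ (see Slivkins, 2019), and exploration within blocks gives $T^{2/3}$ (Awerbuch and Kleinberg, 2008; Blum and Mansour, 2007). Lykouris et al. (2018) freeze unlikely actions to obtain small-loss bounds. Particular bandit algorithms reach $\sqrt T$ (Auer et al., 2002; Neu, 2015), and some do so up to logarithms without importance weights (Zimmert and Marinov, 2024). Our subject is what one estimator can guarantee for every learner.

### 2.2 Estimators with Memory

An estimator with *$m$ bits* has at most $2^m$ states and a fixed initial state. It draws its output $z^t$ and next state $s^{t+1}$ from an arbitrary distribution determined by $(t,s^t,\pi^t,A^t,\ell^t_{A^t})$. Its outputs may be biased, signed and dense. It is *memoryless* if $m=0$. We measure three quantities.

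- Its *variance* is the supremum of $\mathbb E\|z-\mathbb Ez\|_2^2$ over $(t,s,\pi,\ell)$. The expectations are over the current action and the estimator's current randomness.
- Its *range* is the supremum of $\|z\|_\infty$.
- Its *slack* is the supremum of $\max_x\mathbb E[\rho(x)-\hat\rho(x)]$ over learners and environments.

In this last supremum, $\pi^t$ and $\ell^t$ may depend on the whole past, **including $s^t$**. This visible-state convention follows the white-box streaming model (Ajtai et al., 2022). For a deterministic estimator, the state is already a function of past policies, actions and observed losses. For a randomized one, the convention rules out secret memory.

CIX is memoryless, with variance at most $K/\eta$ and range at most $1/\eta$. Its slack is at most $K\eta T$, because

$$\mathbb E\hat\ell_a\le\ell_a\quad\text{and}\quad\pi_a(\ell_a-\mathbb E\hat\ell_a)\le\eta.\tag{2}$$

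The model also includes learned baselines stored at finite precision (Schmid et al., 2019; Davis et al., 2020).

Memory limits have been studied for full-monitoring learners themselves (Lu and Lu, 2011; Peng and Rubinstein, 2023). In particular, Lu and Lu obtain an $\Omega(T/n)$ regret bound for learners with $n^{K-1}$ states. The same exponent appears below, where the limit applies to the estimator and interacts with its variance.

## 3 A Lower Bound on Slack

**Theorem 1.** *Consider an estimator with $m$ bits of visible state. Let $b=m/(K-1)$ and $\Lambda=\min\{K,1+b\}$. The following hold for every $T$.*

*(i) If its variance is at most $V\ge0$, its slack is at least*

$$c\,T\,2^{-b}\min\Big\{1,\frac{K^2}{\Lambda^2V}\Big\}.$$

*(ii) If its range is at most $W$ and $m\le K-1$, its slack is at least*

$$c\,T\min\Big\{1,\frac{K}{W\sqrt{1+m}}\Big\}.$$

**The proof is in Appendix A.** A fraction with zero denominator is read as infinite.

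For $V\ge K^2$, CIX with $\eta=K/V$ has slack at most $K^2T/V$. By part (i), no change to its denominator, cap or baseline gains more than a constant factor while using $O(K)$ bits. Tail bounds such as (1) integrate to bounds in expectation, so the theorem limits those as well.

## 4 Counted Implicit Exploration

Large importance weights arise because a rare observation must be passed to the learner all at once. A counter can hold the observation and release its effect gradually. The learner may change its policy in the meantime, so our rule compares each counter with the current probability of its action.

**Definition 1.** Fix $\eta\in(0,1]$ and $n\in\{1,2,\dots,\infty\}$. *Counted implicit exploration* keeps an integer $0\le\kappa_a<n$ for each action. On each round, action $a$ is handled by the first rule that applies.

1. **Full.** If $\kappa_a=n-1$ and $\pi_a\ge(n-1)\eta$, output the CIX estimate $z_a=\hat\ell_a$.
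2. **Low.** If $\pi_a<(\kappa_a+2)\eta$, output $z_a=0$. If also $A=a$, decrease $\kappa_a$ by one with probability $\ell_a\min\{1,\kappa_a\eta/\pi_a\}$.
3. **High.** Otherwise output $z_a=1$. If also $A=a$, increase $\kappa_a$ by one with probability $(1-\ell_a)(\kappa_a+2)\eta/\pi_a$.

The counters are then *rebalanced*, in a way that depends on the version.

- In the **ceiling version**, $n\le1/(K\eta)$ and all counters start at $n-1$. If no counter equals $n-1$, add one to every counter.
- In the **urn version**, $n=\infty$ and $\eta=1/N$ for an integer $N\ge1$. The counters start as equal as possible with sum $N$. If the sum rises, decrease one counter, chosen with probability proportional to $\kappa_a$. If it falls, increase one, chosen with probability proportional to $\kappa_a+2$.

The ceiling version with $n=1$ is exactly CIX. The randomized increments are in the spirit of approximate counting (Morris, 1978), and the urn resembles the population model of Moran (1958).

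**Theorem 2.** *For either version, every learner, every environment and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\rho(x)\le\hat\rho(x)+5K\eta T+\frac3\eta\log\frac{K+1}{\delta}\qquad\text{for all }x.$$

*The ceiling version has variance at most $K/(n\eta)$, range at most $1/(n\eta)$, and at most $(2n)^{K-1}$ states. The urn version has variance zero, outputs in $\{0,1\}^K$, and at most $\binom{N+K-1}{K-1}$ states.*

**The proof is in Appendix B.** The urn has variance zero because observations affect only later outputs, through the counters.

**Corollary 1.** *Let $h_T$ be the infimal slack among estimators with $m$ bits of visible state and variance at most $V$. With $b$ and $\Lambda$ as in Theorem 1,*

$$c\,2^{-b}\min\Big\{1,\frac{K^2}{\Lambda^2V}\Big\}\le\liminf_{T\to\infty}\frac{h_T}T\le\limsup_{T\to\infty}\frac{h_T}T\le160\cdot2^{-b}\min\Big\{1,\frac{K^2}V\Big\}.$$

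*Proof.* The lower bound is Theorem 1. Integrating Theorem 2 bounds the slack by $5K\eta T+3(1+\log(K+1))/\eta$.

If $V\ge K^2$, use the ceiling version with $n=\max\{1,\lfloor2^{b-1}\rfloor\}\ge2^b/4$ and $\eta=K/(nV)$. It has one state if $n=1$, and at most $(2n)^k\le2^m$ otherwise.

If $V<K^2$ and $b\ge3$, use the urn with $N=k\lfloor2^{b-3}\rfloor\ge K2^b/32$. It has at most $(e(N+k)/k)^k\le2^m$ states. In the remaining case, output zero, which has slack at most $T$. ∎

The bounds match up to constants when $m=O(K)$, and also when $K$ is fixed. For fixed $K$, Theorems 1 and 2 further show that $\frac{K-1}2\log_2T\pm O(1)$ bits of visible state are necessary and sufficient to combine bounded variance with $O(\sqrt T)$ slack.

## 5 Bounding the Range

Part (ii) of Theorem 1 leaves room for a gain well below one bit per action. This gain can be realized. We split the CIX estimate into a dense part with small entries and a low-dimensional part. The first is passed on immediately, and only the second requires memory.

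**Theorem 3.** *For $W\ge2K$ and $0\le m\le K-1$, some deterministic estimator with $m$ bits and range at most $W$ has slack at most*

$$C\,T\,\frac KW\sqrt{\frac{\log K\,\log W}{1+m}}+W^6.$$

**The proof is in Appendix C.** As $T\to\infty$, this matches Theorem 1(ii) within a factor $O(\sqrt{\log K\log W})$.

## 6 Regret with a Black-Box Learner

Slack compares two regrets action by action, so large slack need not imply large bandit regret. For memoryless estimators, we can bound the bandit regret itself. Call a learner *$R$-regret* if it sees only its feedback and ensures $\max_x\hat\rho(x)\le R$ on every sequence of $T$ vectors in $[0,1]^K$, for every outcome of its own randomness.

**Theorem 4.** *Let $C\sqrt{T\log K}\le R\le T/K$, with $C$ sufficiently large. For every memoryless estimator with outputs in $[0,1]^K$, there are an $R$-regret learner and a fixed loss sequence such that*

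$$\max_x\mathbb E\rho(x)\ge c\sqrt{KTR}.$$

**The proof is in Appendix D.** The bound is tight. By (2), the rescaled CIX estimate $\eta\hat\ell$ with $\eta=\sqrt{R/(KT)}$ gives expected regret at most $R/\eta+K\eta T=2\sqrt{KTR}$.

In contrast, the urn with $N=\lceil\sqrt{KT/L}\rceil$ gives every $R$-regret learner the guarantee

$$\max_x\rho(x)\le R+8\sqrt{KTL}+3L$$

with probability at least $1-\delta$. When $R$ has order $\sqrt T$, memory thus improves the black-box rate from $T^{3/4}$ to $\sqrt T$.

## 7 Conclusion

Among estimators with $O(K)$ bits of visible state, the tradeoff between slack and variance achieved by CIX is optimal up to constants. Additional memory improves it exponentially in the number of bits per action. With enough memory, binary feedback supports a high-probability bound of the same order as (1).

Several questions remain. Can secret random state evade Theorem 1? Does Theorem 4 extend to estimators with a small amount of memory? Can the counters be kept locally at the states of a sequential decision problem?

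## References

- J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.
- M. Ajtai et al. The white-box adversarial data stream model. *PODS*, 2022.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Blum and Y. Mansour. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*, 2007.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- T. Davis, M. Schmid, and M. Bowling. Low-variance and zero-variance baselines for extensive-form games. *ICML*, 2020.
- D. Foster and S. Hart. Forecast hedging and calibration. *J. Political Economy*, 2021.
- D. Hennes et al. Neural replicator dynamics: Multiagent learning via hedging policy gradients. *AAMAS*, 2020.
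- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- C.-J. Lu and W.-F. Lu. Making online decisions with bounded memory. *ALT*, 2011.
- T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. *COLT*, 2018.
- P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.*, 1958.
- D. Morrill, E. Saleh, M. Bowling, and A. Greenwald. Interpolating between softmax policy gradient and neural replicator dynamics with capped implicit exploration. arXiv:2206.02036, 2022.
- R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 1978.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
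- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- M. Schmid et al. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. *AAAI*, 2019.
- A. Slivkins. Introduction to multi-armed bandits. *Found. Trends Mach. Learn.*, 2019.
- J. Zimmert and T. Marinov. PRODuctive bandits: Importance weighting no more. *NeurIPS*, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Theorem 1

We begin with a volume estimate. Call a singular value *small* if it is below $1/2$.

**Lemma 1.** *Let the $n\times n$ matrix $G$ have at most $j$ small singular values. For $\xi$ uniform on $[0,1]^n$, any $u\in\mathbb R^n$ and any $\varepsilon\in(0,1]$,*

$$\mathbb P\big(\|G\xi-u\|_1\le\varepsilon n\big)\le(8e)^n\varepsilon^{n-j}.$$

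*Proof.* Write $G=OP$ with $O$ orthogonal and $P$ positive semidefinite, and put $G'=O(P+\varepsilon I)$. Then $|\det G'|\ge2^{-n}\varepsilon^j$. Since $\|O\xi\|_1\le n$, the event implies $\|G'\xi-u\|_1\le2\varepsilon n$. An $\ell_1$ ball of that radius has volume $(4\varepsilon n)^n/n!\le(4e\varepsilon)^n$. Divide by $|\det G'|$. ∎

We also use the fact that $I-E$ has at most $4\|E\|_F^2$ small singular values. Indeed, $\|Ev\|_2\le\|v\|_2/2$ on a subspace of at most that codimension. Adding a rank-one matrix increases the count by at most one.

**The learner and environment.** Fix $0<r\le1/(2k)$, to be chosen later. Draw $\xi$ uniformly from $[0,1]^k$ and define a distribution $p$ by

$$p_a=r\xi_a\quad(a\ge1),\qquad p_0=1-\sum_{a\ge1}p_a.$$

We define play recursively. Earlier rounds determine the joint law of $(\xi,s^t)$. In state $s$, the learner plays

$$\pi=\mathbb E[p\mid s^t=s].$$

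This is a fixed function of $(t,s)$, with $\pi_0\ge1/2$ and $0<\pi_a\le r$ for $a\ge1$. States of probability zero can be ignored.

For this $(t,s,\pi)$, let $\bar z_{a,i}$ be the mean output after observing action $a$ and loss $i\in\{0,1\}$. Set

$$z^\circ=\sum_{a=0}^k\pi_a\bar z_{a,0},\qquad d_a=\bar z_{a,1}-\bar z_{a,0},$$

and define a $k\times k$ matrix by

$$G_{ai}=\mathbb 1\{a=i\}-\pi_a\big(d_a(i)-d_a(0)\big),\qquad 1\le a,i\le k.$$

Let $v=(\pi_a-p_a)_{a\ge1}$. The environment chooses $\ell_0=0$ and $\ell_a=\mathbb 1\{(Gv)_a>0\}$ for $a\ge1$. This completes the definition of round $t$.

**The slack of one round.** Given $(\xi,s)$, the mean output is $z^\circ+\sum_{a\ge1}\ell_a\pi_ad_a$. The coordinates of $\pi-p$ sum to zero, so

$$
\begin{aligned}
\mathbb E[\langle\pi-p,\ell-z\rangle\mid\xi,s]
&=\sum_{a\ge1}\ell_a(Gv)_a-\langle\pi-p,z^\circ\rangle\\
&=\tfrac12\|Gv\|_1+\tfrac12\sum_{a\ge1}(Gv)_a-\langle\pi-p,z^\circ\rangle.
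\end{aligned}
$$

Both $G$ and $z^\circ$ depend only on $(t,s)$, and $\mathbb E[\pi-p\mid s]=0$. The last two terms therefore have mean zero, and

$$\mathbb E\langle\pi^t-p,\ell^t-z^t\rangle=\tfrac12\mathbb E\|Gv\|_1.\tag{3}$$

Summed over $t$, the left side equals $\mathbb E\sum_xp_x(\rho(x)-\hat\rho(x))$. This is at most the slack, since each value of $\xi$ defines an admissible environment. It remains to bound $\mathbb E\|Gv\|_1$ from below on each round.

For each fixed state, $Gv=r(u-G\xi)$ with a deterministic matrix $G$ and vector $u$. We will apply Lemma 1 under the unconditional law of $\xi$, and then take a union bound over states.

**Part (i).** Apply the variance assumption to the loss vector $(0,i,\dots,i)$ for $i\in\{0,1\}$. The variance of $z$ is at least that of $\mathbb E[z\mid A]$. Writing the latter as a sum over pairs of actions, and keeping the pairs that contain action $0$, gives

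$$V\ge\pi_0\sum_{a\ge1}\pi_a\|\bar z_{a,i}-\bar z_{0,0}\|_2^2.$$

Hence $\sum_{a\ge1}\pi_a\|d_a\|_2^2\le8V$. Write $G=I-E+w\mathbf 1^\top$, where $E_{ai}=\pi_ad_a(i)$ and $w_a=\pi_ad_a(0)$. Then

$$\|E\|_F^2+\|w\|_2^2\le8rV.$$

We choose $r$ in two cases.

- If $k\ge4(1+b)$, take $r=\min\{\frac1{2k},\frac{k}{128(1+b)V}\}$. The number of small singular values of $G$ is at most $1+32rV\le j$, where $j=\frac{k}{2(1+b)}$.
- If $k<4(1+b)$, take $r=\min\{\frac1{2k},\frac1{128kV}\}$. Then $\|I-G\|_{\rm op}\le\sqrt{8(k+1)rV}<1/2$, so we may take $j=0$.

In both cases $j\le k/2$ and $m/(k-j)\le b+1$. In the first case $\Lambda=1+b$, and in the second $K\le8\Lambda$. Thus, in both,

$$kr\ge c\min\{1,K^2/(\Lambda^2V)\}.$$

Put $\varepsilon=(16e)^{-2}2^{-m/(k-j)}$, which is at least $c2^{-b}$. Lemma 1 and the union bound give

$$\mathbb P(\|Gv\|_1\le\varepsilon kr)\le2^m(8e)^k\varepsilon^{k-j}\le2^{-k}\le\tfrac12.$$

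So (3) is at least $\varepsilon kr/4$, which proves (i).

**Part (ii).** Let $n=\max\{1,\lceil m\rceil\}\le k$, and take

$$r=\min\Big\{\frac1{2k},\frac1{12W\sqrt n}\Big\},\qquad\varepsilon=(64e)^{-2}.$$

Every entry of $I-G$ has magnitude at most $4rW$. Each $n\times n$ principal submatrix of $G$ therefore has at most $64n^2r^2W^2\le n/2$ small singular values.

Fix a state, and draw a uniform $n$-element set $J\subseteq\{1,\dots,k\}$ independently of $\xi$. Conditioning on $J$ and on the coordinates of $\xi$ outside $J$, Lemma 1 gives

$$\mathbb P\big(\|(G\xi-u)_J\|_1\le\varepsilon n\big)\le(8e\sqrt\varepsilon)^n=8^{-n}.$$

Whenever $\|G\xi-u\|_1\le\varepsilon k/2$, this event has probability at least $1/2$ over $J$, by Markov's inequality. Hence $\mathbb P(\|G\xi-u\|_1\le\varepsilon k/2)\le2\cdot8^{-n}$.

A union bound over at most $2^n$ states gives $\mathbb P(\|Gv\|_1\le\varepsilon kr/2)\le1/2$. So (3) is at least $\varepsilon kr/8$, which proves (ii). ∎

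## B Proof of Theorem 2

**States, range and variance.** The Low rule never decreases a zero counter, and the High rule never applies to a counter at $n-1$. In the ceiling version, some counter equals $n-1$ at the start of every round. There are thus at most $Kn^k\le(2n)^k$ states.

Given $(s,\pi)$, only coordinates handled by the Full rule are random. These have $\beta_a\ge\max\{\pi_a,n\eta\}$, so each has magnitude and second moment at most $1/(n\eta)$. In the urn version, the Full rule never applies and the counters sum to $N$ after every round. The stated bounds follow.

**Decomposition.** Let $D^t\in\{-1,0,1\}$ be the change in the sum of the counters caused by the three rules on round $t$. Let $J^t$ be the further change caused by rebalancing. Define

$$X^t=\ell^t_{A^t}-\langle\pi^t,z^t\rangle+D^t,\qquad Y^t_x=z^t_x-\ell^t_x+J^t.$$

Then

$$\rho(x)-\hat\rho(x)=\sum_tX^t+\sum_tY^t_x+\sum_a(\kappa^1_a-\kappa^{T+1}_a).\tag{4}$$

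**The learner's term.** Condition on the past, $\pi$ and $\ell$. Action $a$ contributes the following amount to $\mathbb EX^t$.

- Under Full, it contributes at most $\eta$, by (2).
- Under Low, it contributes $\ell_a(\pi_a-\min\{\pi_a,\kappa_a\eta\})\le2\eta$.
- Under High, it contributes $(1-\ell_a)((\kappa_a+2)\eta-\pi_a)\le0$.

Thus $\mathbb EX^t\le2K\eta$. Apart from a term fixed by the conditioning, $X^t$ lies in $[-1,2]$. Hoeffding's lemma with parameter $\eta$ and Markov's inequality show that, except with probability $\delta/(K+1)$,

$$\sum_tX^t\le2K\eta T+\tfrac98\eta T+L/\eta.\tag{5}$$

**The comparator's term.** We claim that

$$Q^t=\frac{\exp\big(\eta\sum_{i<t}(Y^i_x-2K\eta)\big)}{\kappa^t_x+1}$$

is a supermartingale. Consider first the factor $e^{\eta(z_x-\ell_x)}$ together with the change in $1/(\kappa_x+1)$ before rebalancing.

- Under Low, a decrease has probability at most $\ell_x\kappa_x\eta$ and multiplies $1/(\kappa_x+1)$ by $1+1/\kappa_x$. The mean factor is at most $e^{-\eta\ell_x}(1+\eta\ell_x)\le1$. This also holds when $\kappa_x=0$, since no decrease occurs.
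- Under High, an increase has probability $(1-\ell_x)(\kappa_x+2)\eta$ and multiplies $1/(\kappa_x+1)$ by $1-1/(\kappa_x+2)$. The mean factor is $e^{\eta(1-\ell_x)}(1-\eta(1-\ell_x))\le1$.
- Under Full, we argue as in Neu (2015). If $\beta_x=1$ or $\pi_x=0$, then $z_x\le\ell_x$. Otherwise put $y=\eta\ell_x/(\pi_x+\eta)<1$. Then $e^y-1\le y/(1-y)\le\eta\ell_x/\pi_x$, so the mean factor is at most $e^{-\eta\ell_x}(1+\eta\ell_x)\le1$.

Next condition on the outcome of these rules. Consider $e^{\eta J^t}$ together with the change in $1/(\kappa_x+1)$ during rebalancing.

- Adding one to every counter gives a factor at most $e^{K\eta}(1-1/n)\le1$, since $\kappa_x\le n-2$ and $K\eta\le1/n$.
- Removing one from the urn gives a mean factor at most $e^{-1/N}(1+\frac1{N+1})\le1$.
- Adding one to the urn gives the mean factor $e^{1/N}(1-\frac1{N-1+2K})\le e^{2K\eta^2}$.

This proves the claim. By Markov's inequality, except with probability $\delta/(K+1)$,

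$$\sum_tY^t_x\le2K\eta T+\frac L\eta+\frac1\eta\log\frac{\kappa^{T+1}_x+1}{\kappa^1_x+1}.\tag{6}$$

**Combining the bounds.** In the ceiling version, the last term of (6) is nonpositive and the last term of (4) is at most $Kn\le1/\eta$. In the urn version, the last term of (4) is zero and the ratio in (6) is at most $K$. In either version, these two terms total at most $L/\eta$. A union bound over (5) and the $K$ instances of (6) finishes the proof. ∎

## C Proof of Theorem 3

The construction combines a random projection (Johnson and Lindenstrauss, 1984) with online gradient descent (Zinkevich, 2003). Using an online learner to enforce several linear constraints follows Abernethy et al. (2011).

Let $d=\lfloor m/(12\log_2W)\rfloor$. If $d<4\log K$, then $1+m=O(\log K\log W)$ and CIX with $\eta=1/W$ suffices. Otherwise set

$$\mu=2\sqrt{\log K/d}\le1,\qquad\eta=2\mu/W.$$

Then $W^{-2}\le\eta\le1/K$. By Hoeffding's inequality and a union bound for random sign vectors, there are unit vectors $u_0,\dots,u_k\in\mathbb R^d$ with $|\langle u_a,u_i\rangle|\le\mu$ whenever $a\ne i$. Let $U$ have these columns.

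The state is a point $q$ in the unit ball of $\mathbb R^d$, initially zero. With $\hat\ell$ the CIX estimate, define

$$\zeta=K\frac{U\pi-q}{\|U\pi-q\|_2},\qquad g=U\hat\ell-\zeta,\qquad z=\hat\ell-U^\top g,$$

taking $\zeta=0$ if $U\pi=q$. To update the state, project $q-\eta^3g$ onto the unit ball and round each coordinate toward zero to a multiple of $\eta^5$.

There are at most $(3\eta^{-5})^d\le2^m$ states. Since $z=(I-U^\top U)\hat\ell+U^\top\zeta$ and $\hat\ell$ has at most one nonzero entry, the range is at most $\mu/\eta+K\le W$.

By (2),

$$\mathbb E[\rho(x)-\hat\rho(x)]\le K\eta T+\mathbb E\sum_t\langle U\pi^t-q^t,g^t\rangle+\mathbb E\sum_t\langle q^t-u_x,g^t\rangle.$$

Each term of the first sum has nonpositive conditional mean, because $\|U\mathbb E\hat\ell\|_2\le K$. For the second sum, $\|g\|_2\le2/\eta$ and rounding moves the state by at most $\eta^5\sqrt d\le\eta^4$. Therefore

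$$\|q^{t+1}-u_x\|_2^2\le\|q^t-u_x\|_2^2-2\eta^3\langle q^t-u_x,g^t\rangle+8\eta^4.$$

Telescoping bounds the second sum by $1/(2\eta^3)+4\eta T$. The slack is at most $(K+4)\eta T+W^6$, and substituting $\eta$ gives the theorem. ∎

## D Proof of Theorem 4

Hedge has regret at most $\sqrt{(n/2)\log K}$ on any $n$ vectors in $[0,1]^K$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Fix a round $t$ and a loss vector $\ell$, and let $\bar z(\pi)$ be the estimator's mean output. Run Hedge for sufficiently many steps, answering each policy $\pi$ with $\bar z(\pi)$. The uniform distribution $\nu^t_\ell$ over its iterates satisfies

$$\mathbb E_{\pi\sim\nu^t_\ell}\big[\langle\pi,\bar z(\pi)\rangle-\bar z_x(\pi)\big]\le1/T\quad\text{for all }x.\tag{7}$$

This randomized substitute for a fixed point needs no continuity; compare Foster and Hart (2021).

A *script* draws its policies independently from prescribed distributions. Our learner follows a script until its estimated regret for some action exceeds $R/2$, and then starts Hedge afresh. Its regret is at most $R/2+1+\sqrt{(T/2)\log K}\le R$, so it is an $R$-regret learner.

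Let $\ell^\circ=(\frac12,1,\dots,1)$, and let $y^t_a$ be the mean of $\pi_a$ under $\nu^t_{\ell^\circ}$. Put

$$S=\sum_t\sum_{a\ge1}y^t_a,\qquad\tau=\lfloor\sqrt{kTR}\rfloor.$$

The assumptions on $R$ give $\max\{256,R/2\}\le\tau\le T$.

**Case 1: $S>\tau/16$.** Use the loss $\ell^\circ$ and the script $\nu^t_{\ell^\circ}$ on every round, with comparator $x=0$.

**Case 2: $S\le\tau/16$.** There are at least $T/(2\tau)$ disjoint intervals of length $\tau$. Some such interval $I$ and some action $x\ge1$ therefore satisfy

$$\sum_{t\in I}y^t_x\le\frac{2\tau S}{kT}\le\frac R8.$$

On $I$, use the script $\nu^t_{\ell^\circ}$ and the loss $\ell^\circ$ with coordinate $x$ changed to zero. Outside $I$, use the zero loss vector and the script $\nu^t_{\mathbf 0}$.

Consider running the script for all $T$ rounds. The altered loss in Case 2 affects the output only when $x$ is sampled, so it raises the left side of (7) by at most $2y^t_x$. In both cases, every partial sum of estimated regrets thus has mean at most $1+R/4$. The increments are independent and lie in $[-1,1]$. By the maximal form of Hoeffding's inequality, the learner leaves the script with probability at most $Ke^{-R^2/(128T)}\le1/10$.

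In both cases, $x$ is a best action on every round. The terms $\langle\pi^t,\ell^t\rangle-\ell^t_x$ are therefore nonnegative, and their sum has mean $\mathbb E\rho(x)$. Let $Z$ denote this sum under the uninterrupted script.

In Case 1, $Z$ has mean $S/2$ and variance at most $S/4$, with $S>16$. Chebyshev's inequality gives $Z\ge S/4$ with probability at least $3/4$. Hence

$$\mathbb E\rho(x)\ge\Big(\frac34-\frac1{10}\Big)\frac{\tau}{64}.$$

In Case 2, $Z\le\tau$ and $\mathbb EZ\ge(\tau-R/8)/2\ge3\tau/8$. Hence $\mathbb E\rho(x)\ge3\tau/8-\tau/10$.

Both bounds are at least $c\sqrt{KTR}$. ∎
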